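# The Residual Correlation of a Large Number of Normal Variables after Removing $k$ Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The empirical distribution of $p$ correlated standard normal variables can be approximated by splitting their correlation matrix into a low-rank part and a weakly correlated residual. Azriel and Schwartzman (2015) showed that the required rank is the number of eigenvalues of order $p$, provided that the nonzero residual variances stay away from zero. They left the remaining case open. We show that a sequence with one large eigenvalue can require any positive rank, including an infinite one. We then determine the worst case exactly. For $k<p$, every correlation matrix has a decomposition of rank at most $k$ whose residual correlation matrix has largest eigenvalue at most $p/(k+1)$, and this bound cannot be lowered for any $p$ and $k$. A single sequence with one large eigenvalue attains it asymptotically for every fixed $k$. The bound comes from a rescaled and truncated eigendecomposition that is also nearly optimal for each individual matrix: no decomposition of smaller rank can halve its guarantee. This gives a formula for the required rank with no regularity condition. In contrast, the ordinary eigendecomposition can need $p-o(p)$ latent variables to leave a weakly correlated residual when one would suffice.

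**Keywords:** factor analysis; strong correlation; empirical distribution; dimension reduction; radial isotropic position

## 1 Introduction

When many correlated z-scores are observed, their empirical cumulative distribution function (ecdf) can be far from the standard normal even if every null hypothesis is true (Efron, 2007). A common remedy is to attribute the strong correlation to a few latent variables, subtract their contribution and standardize what remains (Fan et al., 2012; Bai and Jeng, 2025). The remedy works when the standardized residuals are weakly correlated. It is therefore natural to ask how many latent variables this takes.

Azriel and Schwartzman (2015), henceforth AS, formalized the question through decompositions $R_p=A_p+B_p$ of the correlation matrix, where $A_p$ has low rank and $B_p$ is the residual covariance. They proved that the rank must be at least the number $\bar K$ of eigenvalues of order $p$. They also proved that the eigendecomposition attains a finite $\bar K$ if its nonzero residual variances are bounded below, which is their condition (9). They marked the case where $\bar K$ is finite and (9) fails as unknown, and had no example of it.

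The difficulty is that a small residual covariance does not imply a small residual correlation. The approximate factor models of Chamberlain and Rothschild (1983) and the principal factor approximation of Fan et al. (2012) control the covariance. So do the conditioning bounds of Raghavendra and Tan (2012) and Eldan (2020); see Jain et al. (2019) for a matching lower bound for the former. Once the residuals are divided by standard deviations that may be arbitrarily small, such bounds give no information.

In this article we settle the unknown case and find how far the approach of AS can be taken. Two correlation structures illustrate what happens without (9). Both have $\bar K=1$.

- **a. A smooth process sampled near a point.** Let $\mathrm{cor}(Z_i,Z_j)=\exp\{-(1/i-1/j)^2/2\}$. However $k$ latent variables are chosen, the mean squared residual correlation is at least $1/(k+1)-o(1)$. No finite number is enough.
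- **b. One factor with unequal noise.** Let $Z_i=(1-4^{-i})^{1/2}W+2^{-i}\varepsilon_i$, with independent standard normal $W,\varepsilon_1,\varepsilon_2,\dots$. One latent variable leaves independent residuals. Yet the eigendecomposition needs $p-o(p)$ terms to make its residual weakly correlated.

Our main result shows that (a) is the worst that can happen, including the constant, and that the failure in (b) can always be repaired. We rescale the variables and then truncate the eigenvalues at one. The scales are chosen so that all rescaled residual variances are equal. The rank of this *balanced* decomposition is a lower bound on the rank of every decomposition whose residual correlation is at most half of the guaranteed level. Asymptotically, this lower bound is exact.

The construction has two classical sources. Truncating the eigenvalues of a rescaled matrix is how loadings are obtained in maximum likelihood factor analysis (Lawley, 1940; Jöreskog, 1967), although there the rank is fixed in advance and the scales solve a different equation. Choosing scales by minimizing a logarithmic potential is the method behind radial isotropic position (Tyler, 1987; Barthe, 1998; Forster, 2002; Klartag, 2010). For the Gram matrix of vectors in general position in $\mathbb R^{k+1}$, our bound $p/(k+1)$ amounts to that theorem. Those results allow an arbitrary linear map, whereas a decomposition allows only a contraction that differs from the identity in $k$ directions. Kelner et al. (2024) also rescale latent variable models, for the different purpose of sparse regression. To our knowledge, the bound for arbitrary matrices, the comparison with all other decompositions and the resulting dimension formula are new.

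Section 2 relates residual correlation to the ecdf. Section 3 contains the main results, and Section 4 treats computation and latent variables that are functions of the data. The examples are in Section 5, and Section 6 lists open questions. Complete proofs follow as supplementary material.

## 2 Weak residual correlation

### 2.1 Definition

Let $Z_1,Z_2,\dots$ be jointly normal with standard margins, and let $R_p$ be the correlation matrix of the first $p$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed in decreasing order, and $\preceq$ is the positive semidefinite order. For a $p\times p$ matrix $C$, put
$$\|C\|_1=\frac1{p^2}\sum_{i,j}|C_{ij}|,\qquad \|C\|_2=\frac1p\Big(\sum_{i,j}C_{ij}^2\Big)^{1/2}.$$

A *decomposition* of $R$ is a pair of positive semidefinite matrices with $R=A+B$. Its *rank* is the rank of $A$. Following AS, $\mathrm{Cor}(B)$ has entries $B_{ij}/(B_{ii}B_{jj})^{1/2}$, taken to be zero when the denominator vanishes. We measure residual correlation by
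$$\kappa(B):=\lambda_1\{\mathrm{Cor}(B)\}.$$
Writing $\mathrm{Diag}(B)$ for the diagonal part of $B$, we have, for $c\ge0$,
$$\kappa(B)\le c\iff B\preceq c\,\mathrm{Diag}(B).\tag{1}$$
The matrix $C=\mathrm{Cor}(B)$ has trace at most $p$ and entries in $[-1,1]$, so
$$\|C\|_2^2\le\kappa(B)/p\le\|C\|_2,\qquad \|C\|_2^2\le\|C\|_1\le\|C\|_2.\tag{2}$$

Let $\mathcal D$ be the class of sequences of decompositions $R_p=A_p+B_p$ with $\|\mathrm{Cor}(B_p)\|_1\to0$. By (2), this is the same as $\kappa(B_p)/p\to0$.

**Definition 1.** The *required rank* $K^*\in\{0,1,\dots,\infty\}$ is the minimum of $\limsup_p\mathrm{rank}(A_p)$ over $\mathcal D$.

AS call the correlation *finite dimensional* when $K^*<\infty$. Let $\bar K$ be the number of indices $i$ with $\limsup_p\lambda_i(R_p)/p>0$, and define $\underline K$ likewise with $\liminf$. A common finite value of the two is the *asymptotic dimension*. Let $B_{k,p}$ be what remains of $R_p$ after its $k$ leading spectral terms are removed. Theorem 3 of AS gives $K^*\ge\bar K$. It gives equality if $\bar K<\infty$ and the nonzero diagonal entries of $B_{\bar K,p}$ are bounded away from zero, which is condition (9).

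### 2.2 Convergence of the ecdf

A decomposition of rank $k$, with $A=LL^T$, gives a representation $Z=LW+\xi$, possibly on an enlarged probability space. Here $W\sim N(0,I_k)$ and $\xi\sim N(0,B)$ are independent. Put
$$\hat F(z)=\frac1p\sum_iI(Z_i\le z),\qquad \bar F(z)=E\{\hat F(z)\mid W\}.$$
Let $\hat G$ be the ecdf of the adjusted z-scores $\xi_i/B_{ii}^{1/2}$, with $0/0=0$. Let $\varphi$ be the standard normal density.

**Proposition 1.** For every decomposition and every $z$:

i. $E[\{\hat F(z)-\bar F(z)\}^2\mid W]\le\kappa(B)/(4p)$, for every value of $W$.

ii. $\tfrac12z^2\varphi(z)^2\|\mathrm{Cor}(B)\|_2^2\le\mathrm{Var}\,\hat G(z)\le\kappa(B)/(4p)$.

iii. $\tfrac12z^2\varphi(z)^2\|B\|_2^2\le E\{\hat F(z)-\bar F(z)\}^2\le\tfrac12\|B\|_1^{1/2}$.

These are routine consequences of Mehler's expansion. For the spectral bound, see also Guo and Zhang (2022). We record them to explain what $K^*$ counts.

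By (ii), $K^*$ is the number of latent variables needed for the ecdf of the adjusted z-scores to stop fluctuating. The unconditional, pointwise approximation of $\hat F$ is a weaker requirement. By (iii), it depends only on the residual covariance, as in Fan et al. (2012). Since $\|B_{k,p}\|_2^2\le\lambda_{k+1}/p$, it holds with $\bar K$ latent variables whenever $\bar K<\infty$, even if $K^*$ is larger.

## 3 General correlation

### 3.1 The balanced decomposition

For a positive semidefinite matrix $X$, let $X\wedge I$ be obtained by replacing each eigenvalue $\lambda$ by $\min(\lambda,1)$. Given $R$ and a positive diagonal matrix $D$, set
$$X=DRD,\qquad B=D^{-1}(X\wedge I)D^{-1},\qquad A=R-B,\qquad h_i=(X\wedge I)_{ii}.\tag{3}$$
This is a decomposition, and its rank is the number of eigenvalues of $X$ that exceed one.

**Definition 2.** Let $0<\theta<1$. If $R$ is positive definite, (3) is called *$\theta$-balanced* when $h_1=\dots=h_p=\theta$. If $R$ is singular, a $\theta$-balanced decomposition is any limit of $\theta$-balanced decompositions of $R+\epsilon_nI$ with $\epsilon_n\downarrow0$.

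**Theorem 1.** For every positive semidefinite $p\times p$ matrix $R$ and every $0<\theta<1$, a $\theta$-balanced decomposition exists. Every such decomposition $(A,B)$ has the following properties.

i. $\kappa(B)\le1/\theta$.

ii. $\mathrm{rank}(A)<\theta p$.

iii. (Lower bound) Every decomposition $R=A'+B'$ with $\kappa(B')\le1/(2\theta)$ has $\mathrm{rank}(A')\ge\mathrm{rank}(A)$.

The idea behind (iii) is that balancing limits the variances of any competing residual. On the balanced scale, a residual with largest eigenvalue $c$ has variances at most $\theta(1+c)$. If its correlation is weak enough, this forces $c\le1$. The competitor must then spend a latent variable on every eigenvalue of $X$ above one.

The factor two is not an artifact of this argument.

**Proposition 2.** For every $q>1/2$ there exist $\theta\in(0,1)$, a positive definite correlation matrix $R$, a $\theta$-balanced decomposition $(A,B)$ and a decomposition $(A',B')$ such that $\kappa(B')\le q/\theta$ and $\mathrm{rank}(A')<\mathrm{rank}(A)$.

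### 3.2 Dimension reduction

The factor two disappears in the limit. For $0<t<p$, choose any $(t/p)$-balanced decomposition of $R_p$ and call its rank $k_p(t)$.

**Theorem 2.** For every sequence $\{R_p\}$:

i. $\limsup_pk_p(t)\le K^*$ for every $t>0$.

ii. $K^*=\lim_{t\to\infty}\limsup_{p\to\infty}k_p(t)$.

iii. If $K^*<\infty$, it is attained in $\mathcal D$ by $(t_p/p)$-balanced decompositions for some $t_p\to\infty$.

Thus the required rank is always a count of large eigenvalues, provided that they are counted after balancing.

### 3.3 The worst case

In this subsection, $R$ ranges over $p\times p$ correlation matrices, and each infimum is over the decompositions of $R$ of rank at most $k$.

**Theorem 3.**

i. For all $0\le k<p$,
$$\max_R\ \inf\ \kappa(B)=\frac p{k+1}.$$

ii. For all $k\ge0$ and $p\ge2k+2$,
$$\max_R\ \inf\ \|\mathrm{Cor}(B)\|_2^2=\frac1{k+1}.$$

iii. For all $k\ge0$,
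$$\frac1{27\sqrt{k+1}}\le\sup_{p,R}\ \inf\ \|\mathrm{Cor}(B)\|_1\le\frac1{\sqrt{k+1}}.$$

For the residual covariance, the corresponding bound is the elementary inequality $\lambda_{k+1}(R)\le p/(k+1)$. Part (i) says that the same bound can be kept after the residuals are standardized.

**Corollary 1.**

i. For every sequence $\{R_p\}$ and all integers $k_p\to\infty$, however slowly growing, some member of $\mathcal D$ has $\mathrm{rank}(A_p)\le k_p$ for all large $p$.

ii. For $k\ge1$,
$$\frac1{45k}\le\sup_{p,R}\ \inf\ \sup_zE\{\hat F(z)-\bar F(z)\}^2\le\frac1{4(k+1)}.$$

Theorem 2 of AS bounds this error by $1/(4p)+C\|\mathrm{Cor}(B)\|_1$. By Theorem 3(iii), that bound cannot give a worst-case order better than $k^{-1/2}$, whatever the decomposition. The order $1/k$ in itself is to be expected, because the ecdf of $k$ randomly sampled coordinates achieves it. With the balanced decomposition, the bound also holds conditionally on every value of $W$, and it applies to the adjusted z-scores.

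## 4 Obtaining the latent variables from the data

Throughout this section $R$ is known.

### 4.1 Computing the decomposition

Minimizing the rank subject to $\kappa(B)\le1$ is minimum rank factor analysis, which is NP-hard (Tunçel et al., 2022). Approximate balancing is much easier. Start from $D^2=\theta I$, compute (3), replace $D^2$ by $\theta\,\mathrm{Diag}(B)^{-1}$, and repeat. Each step requires one eigendecomposition.

**Proposition 3.** Let $R$ be a positive definite correlation matrix. Let $\theta,\eta\in(0,1)$ satisfy $(1+\eta)\theta<1$. Within
$$4\eta^{-2}p\log\{e/(\theta\lambda_p(R))\}$$
updates, the iteration reaches a matrix $D$ with $|h_i/\theta-1|\le\eta$ for all $i$. The resulting decomposition satisfies Theorem 1(i) with $(1-\eta)\theta$ in place of $\theta$. It satisfies parts (ii) and (iii) with $(1+\eta)\theta$ in place of $\theta$.

### 4.2 Observable latent variables

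In general $W$ is not a function of $Z$, although it can be simulated from its conditional normal law given $Z$. Call a decomposition *observable* if $W$ can be taken to be a linear function of $Z$. Then $\mathrm{Cor}(B)$ is a matrix of partial correlations given linear combinations of the data. This restriction preserves the worst-case order but changes the constant.

**Theorem 4.** Let $k\ge2$ and $j=\lfloor k/2\rfloor$.

i. Every $p\times p$ correlation matrix has an observable decomposition of rank at most $k$ with $\kappa(B)\le14p/j$.

ii. There is a sequence $\{R_p\}$ for which all observable decompositions of rank at most $k$ satisfy $\kappa(B_p)\ge\{1-o(1)\}p/(j+1)$ as $p\to\infty$.

## 5 Examples

### 5.1 Asymptotic dimension 1 and arbitrary required rank

Let $W_0,W_1,\dots,\varepsilon_1,\varepsilon_2,\dots$ be independent standard normal variables. For an integer $d\ge1$, let $Z_i$ be the standardized version of
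$$\sum_{n=0}^{d-1}\frac{i^{-n}}{\sqrt{n!}}\,W_n+i^{-d}\varepsilon_i.\tag{4}$$
For $d=\infty$, sum over all $n\ge0$ and omit the last term. The covariances in (4) are then $e^{1/(ij)}$, which gives structure (a) of the Introduction.

**Theorem 5.**

i. For every $1\le d\le\infty$, the sequence (4) has asymptotic dimension 1 and $K^*=d$. For every fixed integer $0\le k<d$,
$$\lim_p\ \inf\ \frac{\kappa(B_p)}p=\lim_p\ \inf\ \|\mathrm{Cor}(B_p)\|_2^2=\frac1{k+1},$$
where the infima are over decompositions of rank at most $k$.

ii. For every integer $K\ge1$ and every $d\in\{K,K+1,\dots,\infty\}$, some sequence has asymptotic dimension $K$ and $K^*=d$.

Hence the inequality $K^*\ge K$ of AS is the only constraint that a positive asymptotic dimension places on $K^*$. The terms of (4) have widely separated sizes. With $k$ latent variables one can shrink the first $k$ terms to the size of the next, but the later terms remain negligible. The standardized residuals therefore stay close to a space of dimension $k+1$.

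### 5.2 A one-factor model that the eigendecomposition misses

**Proposition 4.** Structure (b) of the Introduction has asymptotic dimension 1 and $K^*=1$. Nevertheless, uniformly in $0\le k<p$,
$$\|\mathrm{Cor}(B_{k,p})\|_1\ge(1-k/p)^2-o(1).$$

So eigendecompositions with $k_p$ terms belong to $\mathcal D$ only if $k_p/p\to1$. In particular, condition (9) cannot be dropped from Theorem 3(ii) of AS even when $K^*=\bar K$.

## 6 Summary and extensions

Without a lower bound on the residual variances, the number of large eigenvalues does not determine how many latent variables are needed for a weakly correlated residual. The eigenvalues of the balanced matrix do. With $k$ latent variables, the mean squared residual correlation can always be reduced to $1/(k+1)$, and in general no further.

Three questions remain open. First, we have determined the orders, but not the constants, in Theorem 3(iii), Corollary 1(ii) and Theorem 4. Second, Proposition 2 concerns balanced decompositions only, and another efficient method might improve on the factor two. Third, we have not studied the effect of estimating $R$, which is likely to matter when residual variances are very small.

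## Supplementary Material

We write $|v|$ for the norm of a vector in a Euclidean or Hilbert space.

### S.1 Proof of Proposition 1

Discard the indices with $B_{ii}=0$, which contribute constants in (i) and (ii). Let $C$ be the correlation matrix of the remaining residuals, and let $C^{\circ n}$ be its $n$th entrywise power. The Schur product theorem gives
$$\kappa(B)I-C^{\circ n}=\{\kappa(B)I-C\}\circ C^{\circ(n-1)}\succeq0,\qquad n\ge1.$$
Let $f_i$ be an indicator function of the $i$th standardized residual. Let $b_n$ be the vector of the coefficients of the $f_i$ on the $n$th orthonormal Hermite polynomial. By Mehler's formula,
$$\mathrm{Var}\sum_if_i=\sum_{n\ge1}b_n^TC^{\circ n}b_n\le\kappa(B)\sum_i\mathrm{Var}f_i\le\kappa(B)p/4.$$
As $\xi$ is independent of $W$, this proves (i) and the upper bound in (ii).

Let $c_n(z)$ be the Hermite coefficients of $I(x\le z)$. Then $c_1^2=\varphi(z)^2$ and $c_2^2=z^2\varphi(z)^2/2$. Keeping only the term $n=2$ gives the lower bound in (ii).

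For (iii), let $Z'$ be a conditionally independent copy of $Z$ given $W$. Then $\mathrm{cor}(Z_i,Z'_j)=A_{ij}$. Let $P_z(r)$ be the probability that two standard jointly normal variables with correlation $r$ are both at most $z$. Then
$$E\{\hat F(z)-\bar F(z)\}^2=\frac1{p^2}\sum_{i,j}\{P_z(R_{ij})-P_z(A_{ij})\}=\sum_{n\ge1}\frac{c_n(z)^2}{p^2}\sum_{i,j}(R_{ij}^n-A_{ij}^n).\tag{5}$$
Each inner sum is nonnegative, because $(A+B)^{\circ n}\succeq A^{\circ n}$. For $n=2$ it equals $2\,\mathrm{tr}(AB)+\mathrm{tr}(B^2)\ge\mathrm{tr}(B^2)$, which gives the lower bound.

The derivative $P_z'(r)$ is the bivariate normal density at $(z,z)$, so it is at most $(2\pi)^{-1}(1-|r|)^{-1/2}$. Its integral over an interval of length $b$ is thus at most $\sqrt{2b}/\pi\le\sqrt b/2$. Jensen's inequality gives the upper bound. ∎

### S.2 Proofs of Theorem 1 and Proposition 3

**Lemma 1.** Let $R$ be positive definite. In (3), suppose that $0<\theta_1\le h_i\le\theta_2<1$ for all $i$. Then $\kappa(B)\le1/\theta_1$ and $\mathrm{rank}(A)<\theta_2p$. Moreover, $\mathrm{rank}(A)\le\mathrm{rank}(A')$ for every decomposition with $\kappa(B')\le1/(2\theta_2)$.

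*Proof.* Rescaling by $D$ does not change $\kappa$. The first claim follows from (1) and
$$X\wedge I\preceq I\preceq\theta_1^{-1}\mathrm{Diag}(X\wedge I).$$

Next, $\sum_i\min\{\lambda_i(X),1\}\le\theta_2p<p$. So some eigenvalue of $X$ lies in $(0,1)$, and fewer than $\theta_2p$ eigenvalues exceed one.

For the last claim, put $Y=DB'D$ and $c=\lambda_1(Y)$. We have $\min(x,1)\ge x/(1+x)$ for $x\ge0$. Also $X\succeq Y$, and inversion reverses the order. Hence
$$X\wedge I\succeq I-(I+X)^{-1}\succeq I-(I+Y)^{-1}\succeq Y/(1+c).\tag{6}$$
Taking diagonal entries gives $Y_{ii}\le\theta_2(1+c)$. By (1),
$$c\le\kappa(Y)\max_iY_{ii}\le(1+c)/2,$$
so $c\le1$. Therefore $X\preceq DA'D+I$, and $X$ has at most $\mathrm{rank}(A')$ eigenvalues above one. ∎

*Proof of Theorem 1.* First let $R$ be positive definite, with smallest eigenvalue $\lambda$. Define $\psi(x)=x$ for $0<x\le1$ and $\psi(x)=1+\log x$ for $x\ge1$. This function is increasing, concave and continuously differentiable, and $x\psi'(x)=\min(x,1)$.

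For $w\in(0,\infty)^p$, let $D^2=\mathrm{diag}(w)$ and $S=R^{1/2}D^2R^{1/2}$. The matrices $S$ and $X=DRD$ have the same eigenvalues. Put
$$\Psi(w)=\mathrm{tr}\,\psi(S)-\theta\sum_i\log w_i.$$
Since $DR^{1/2}\psi'(S)R^{1/2}D=X\psi'(X)=X\wedge I$, we have
$$w_i\frac{\partial}{\partial w_i}\mathrm{tr}\,\psi(S)=h_i.\tag{7}$$
Since $X\succeq\lambda D^2$, we also have
$$\Psi(w)\ge\sum_i\{\psi(\lambda w_i)-\theta\log w_i\}.\tag{8}$$
Because $0<\theta<1$, each summand tends to infinity as $w_i\to0$ or $w_i\to\infty$. Thus $\Psi$ attains its minimum. At a minimizer, (7) gives $h_i=\theta$ for all $i$. Lemma 1 gives (i)–(iii) for every balanced decomposition.

Now let $R$ be singular. The decompositions of $R+\epsilon I$ with $\epsilon\le1$ form a bounded set, so limits exist. Condition (1) is closed, and rank cannot increase in a limit. This proves (i) and (ii).

In (iii), the case $B'=0$ is immediate from $A\preceq R=A'$. Otherwise $\kappa(B')\ge1$, and (1) shows that adding a nonnegative diagonal matrix to $B'$ does not increase $\kappa$. Apply (iii) to $R+\epsilon_nI=A'+(B'+\epsilon_nI)$ and pass to the limit. ∎

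*Proof of Proposition 3.* The update is $w_i'=\theta w_i/h_i$. The function $\mathrm{tr}\,\psi(S)$ is concave in $w$, because $\psi$ is concave and $S$ is linear in $w$. By (7),
$$\Psi(w')-\Psi(w)\le\sum_i\Big\{h_i\Big(\frac\theta{h_i}-1\Big)-\theta\log\frac\theta{h_i}\Big\}=-\theta\sum_i\Big(\frac{h_i}\theta-1-\log\frac{h_i}\theta\Big).$$
The function $x-1-\log x$ is nonnegative, and it is at least $\eta^2/4$ when $|x-1|\ge\eta$. So every update made before stopping lowers $\Psi$ by at least $\theta\eta^2/4$.

Initially $\Psi\le p\theta(1-\log\theta)$, since $\psi(x)\le x$. At all times $\Psi\ge p\theta\log\lambda$, by (8) and $\psi(x)\ge\theta\log x$. This bounds the number of updates. Lemma 1 gives the remaining claims. ∎

### S.3 Proof of Proposition 2

Choose $q_0<q$ and $0<b<1$ with $bq_0>1/2$. Define
$$c_0=0,\qquad x_\ell=b(1+c_\ell),\qquad c_{\ell+1}=q_0x_\ell.$$
Then $c_\ell=\sum_{m=1}^{\ell}(bq_0)^m$, so we can fix $n\ge1$ with $c_{n+1}>1$. Below, $O(\cdot)$ refers to $\theta\to0$, in the Euclidean or operator norm, with constants depending only on $q_0,b,n$.

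*Construction.* Take a rooted tree with leaves at height 0 and root $o$ at height $n+1$, in which every non-leaf has $N=\lceil\theta^{-2}\rceil$ children. The coordinates of $\mathbb R^p$ are the vertices other than $o$. Denote their basis vectors by $e_i$, and put $e_o=0$.

For a non-leaf $i$, let $u_i$ equal $N^{-1/2}$ on the children of $i$ and zero elsewhere. These vectors are orthonormal. For a leaf, put $u_i=0$. For a vertex $i$ at height $\ell$, define
$$g_i=\sqrt{\theta x_\ell}\,e_i+\sqrt{c_\ell}\,u_i,\qquad a_i=\alpha_\ell\sqrt\theta\,e_i+u_i,\qquad\alpha_\ell=\frac{\sqrt{x_\ell c_\ell}}{1+c_\ell}.$$
Let $G$ have all the $g_i$ as columns, and put $Y=GG^T$. The columns with $i\ne o$ form a triangular matrix with nonzero diagonal, so $Y$ is positive definite. Let $V$ have as columns the $a_i$ with $1\le\ell\le n$, and let $\Pi$ be the orthogonal projection on their span.

*The residual correlation.* At height $\ell$ we have $Y_{ii}\ge\theta x_\ell$. Split $\mathrm{Diag}(Y)^{-1/2}G$ according to the two terms of $g_i$. Each part has orthogonal columns, of lengths at most $1$ and $\sqrt{q_0/\theta}$ respectively. For small $\theta$, therefore,
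$$\kappa(Y)\le(1+\sqrt{q_0/\theta})^2\le q/\theta.\tag{9}$$

*Balancing.* Let $U$ have as columns the $u_i$ with $1\le\ell\le n$. Then $V=U+O(\sqrt\theta)$, so
$$\Pi=V(V^TV)^{-1}V^T=\{U+O(\sqrt\theta)\}V^T.$$
Fix a coordinate $i$ at height $\ell$. The vector $V^Te_i$ has at most two nonzero entries: $\alpha_\ell\sqrt\theta$ at $i$, and $N^{-1/2}\le\theta$ at the parent of $i$. Hence $\Pi e_i=\alpha_\ell\sqrt\theta\,u_i+O(\theta)$.

Let $\delta_i$ be the basis vector that selects column $i$ of $G$. Then
$$G^Te_i=\sqrt{\theta x_\ell}\,\delta_i+O(\theta),\qquad G^Tu_i=\sqrt{c_\ell}\,\delta_i+O(\sqrt\theta).$$
With $f_i=(I-\Pi)e_i$, it follows that
$$|\Pi e_i|^2+f_i^TYf_i=\theta\{\alpha_\ell^2+(\sqrt{x_\ell}-\alpha_\ell\sqrt{c_\ell})^2\}+O(\theta^{3/2})=b\theta+O(\theta^{3/2}).\tag{10}$$

Consider $X=s\Pi+Y+\Delta$, where $\Delta$ is diagonal with entries in $[0,2\theta]$. For fixed $\theta$, as $s\to\infty$ and uniformly in $\Delta$,
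$$X\wedge I\to\Pi+\{(I-\Pi)(Y+\Delta)(I-\Pi)\}\wedge I.$$
This follows from block inversion of $I+X$, because $\min(x,1)$ extends to a continuous function of $1/(1+x)\in[0,1]$.

If $\Delta_{ii}=0$, then $f_i^T\Delta f_i=(\Pi e_i)^T\Delta\,\Pi e_i=O(\theta^2)$. So (10) gives $(X\wedge I)_{ii}<\theta$, once $\theta$ is small and then $s$ is large. If $\Delta_{ii}=2\theta$, the first two inequalities of (6), with $\Delta$ in place of $Y$, give $(X\wedge I)_{ii}\ge2\theta/(1+2\theta)>\theta$.

The Poincaré–Miranda theorem states that a continuous map from a box in $\mathbb R^p$ to $\mathbb R^p$ has a zero if, for each $i$, its $i$th component has opposite signs on the two faces in direction $i$. It provides a $\Delta$ with $(X\wedge I)_{ii}=\theta$ for all $i$.

*The ranks.* Since $U^Tu_o=0$, the vector $f=(I-\Pi)u_o$ equals $u_o+O(\sqrt\theta)$. Thus, for small $\theta$,
$$f^TYf\ge(g_o^Tf)^2=c_{n+1}+O(\sqrt\theta)>1\ge|f|^2.$$
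For large $s$, the matrix $s\Pi+Y-I$ is then positive definite on the span of $f$ and the range of $\Pi$. So $X$ has more than $\mathrm{rank}(\Pi)$ eigenvalues above one.

Take $D=\mathrm{Diag}(X)^{1/2}$ and $R=D^{-1}XD^{-1}$. Then (3) is $\theta$-balanced and has rank greater than $\mathrm{rank}(\Pi)$. The decomposition $A'=sD^{-1}\Pi D^{-1}$, $B'=D^{-1}(Y+\Delta)D^{-1}$ has rank equal to $\mathrm{rank}(\Pi)$. By (1) and (9), $\kappa(B')\le\kappa(Y)\le q/\theta$. ∎

### S.4 Proof of Theorem 2

Fix $t$ and a member of $\mathcal D$. For large $p$ we have $\kappa(B_p)\le p/(2t)$, so $k_p(t)\le\mathrm{rank}(A_p)$ by Theorem 1(iii). This proves (i).

Let $k=\liminf_{t\to\infty}\limsup_pk_p(t)$. If $k=\infty$, then (ii) follows from (i). Otherwise there are $\tau_n\to\infty$ and increasing integers $p_n>\tau_n$ such that $k_p(\tau_n)\le k$ for all $p\ge p_n$. Put $t_p=\tau_n$ for $p_n\le p<p_{n+1}$. The corresponding balanced decompositions have rank at most $k$, and $\kappa(B_p)/p\le1/t_p\to0$. Hence $K^*\le k$. Together with (i), this proves (ii) and (iii). ∎

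### S.5 Proofs of Theorem 3 and Corollary 1

**Lemma 2.** Suppose that $R_{ij}=\langle v_i,v_j\rangle$ for vectors in a Hilbert space $H$. The residuals of the decompositions of rank at most $k$ are exactly the matrices
$$B_{ij}=\langle v_i,Mv_j\rangle,\qquad 0\preceq M\preceq I,\quad\mathrm{rank}(I-M)\le k.$$
Let $u_i=M^{1/2}v_i/|M^{1/2}v_i|$, with $0/0=0$. Then $\mathrm{Cor}(B)$ has the same nonzero eigenvalues as $\sum_iu_iu_i^T$.

*Proof.* Define $Vx=\sum_ix_iv_i$. If $0\preceq A\preceq V^TV$, then $A$ vanishes on the kernel of $V$. So $A=V^TNV$ for an operator $N$ on the range of $V$, with $0\preceq N\preceq I$ and $\mathrm{rank}(N)=\mathrm{rank}(A)$. Extend $N$ by zero and put $M=I-N$. The converse is immediate. Finally, $\mathrm{Cor}(B)$ is the Gram matrix of the $u_i$. ∎

*Upper bounds in Theorem 3.* If $p>k+1$, apply Theorem 1 with $\theta=(k+1)/p$. If $p=k+1$, take $B=\lambda_p(R)I$. If $p\le k$, take $B=0$. In all cases the rank is at most $k$ and $\kappa(B)\le p/(k+1)$. The other upper bounds follow from (2).

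*Lower bounds in (i) and (ii).* Choose unit vectors $v_1,\dots,v_p\in\mathbb R^{k+1}$, any $k+1$ of which are linearly independent. In Lemma 2 we have $M\ne0$, so its kernel has some dimension $j\le k$ and contains at most $j$ of the $v_i$. Thus $\mathrm{Cor}(B)$ has trace at least $p-j$ and rank at most $k+1-j$. It follows that
$$\kappa(B)\ge\frac{p-j}{k+1-j}\ge\frac p{k+1}.$$
If $p\ge2k+2$, it also follows that
$$\|\mathrm{Cor}(B)\|_2^2\ge\frac{(1-j/p)^2}{k+1-j}\ge\frac{1-2j/p}{k+1-j}\ge\frac1{k+1}.$$

*Lower bound in (iii).* Let the $v_i$ be the $2^{k+1}$ vectors of $\{-1,1\}^{k+1}$, normalized. For independent uniform sign vectors $x,y$, put $T=x^TMy$ and $N=|M^{1/2}x|\,|M^{1/2}y|$. Then $\|\mathrm{Cor}(B)\|_1=E(|T|/N)$, with $0/0=0$.

We have $ET^2=\mathrm{tr}(M^2)$ and $EN\le\mathrm{tr}\,M$. The inequality $E(a^Tx)^4\le3|a|^4$, applied in $x$ and then, with Cauchy–Schwarz, in $y$, gives $ET^4\le9(ET^2)^2$. Hölder's inequality gives $ET^2\le(E|T|^{1/2})^{4/7}(ET^4)^{3/7}$, and so $(E|T|^{1/2})^2\ge(ET^2)^{1/2}/27$. By Cauchy–Schwarz,
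$$E\frac{|T|}N\ge\frac{(E|T|^{1/2})^2}{EN}\ge\frac{\{\mathrm{tr}(M^2)\}^{1/2}}{27\,\mathrm{tr}\,M}\ge\frac1{27\sqrt{k+1}}.\qquad∎$$

*Proof of Corollary 1.* Part (i) and the upper bound in (ii) follow from Theorem 3 and Proposition 1(i). For the lower bound take $R=I_{2k}$. A decomposition of rank at most $k$ has $|A_{ij}|\le1$ and $\sum_{i,j}A_{ij}^2\le k$. Hence each inner sum in (5) with $n\ge2$ is at least $k$. At $z=0$ we have $\sum_{n\ge2}c_n^2=1/4-1/(2\pi)$. The error is therefore at least $\{1/4-1/(2\pi)\}/(4k)>1/(45k)$. ∎

### S.6 Proof of Theorem 5

**Lemma 3.** Fix $k\ge0$. Let $e_0,\dots,e_k$ be orthonormal, and let $v_1,v_2,\dots$ be nonzero vectors with
$$\Big|v_i-\sum_{n=0}^k\frac{i^{-n}}{\sqrt{n!}}\,e_n\Big|\le2i^{-k-1}.$$
Let $R_p$ be the Gram matrix of $v_i/|v_i|$, $i\le p$. Then, uniformly over decompositions of rank at most $k$, both $\kappa(B_p)/p$ and $\|\mathrm{Cor}(B_p)\|_2^2$ are at least $1/(k+1)-o(1)$.

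*Proof.* Take $M$ and $u_i$ from Lemma 2. Normalizing $v_i$ does not affect $u_i$. Let $E=M^{1/2}\mathrm{span}(e_0,\dots,e_k)$. Then $\dim E\le k+1$ and
$$\mathrm{dist}(M^{1/2}v_i,E)\le2i^{-k-1}.$$
As $\mathrm{rank}(I-M)\le k$, some unit vector $a=\sum_{n\le k}a_ne_n$ satisfies $Ma=a$. Therefore
$$|M^{1/2}v_i|\ge|\langle a,v_i\rangle|\ge i^{-k}\{|Q(i/p)|-2/i\},\qquad Q(x)=\sum_{n=0}^k\frac{a_n(px)^{k-n}}{\sqrt{n!}}.$$
Some coefficient of $Q$ has absolute value at least $\{(k+1)!\}^{-1/2}$.

Fix $0<\delta<1/2$. Suppose that $|Q(i/p)|<\eta$ for more than $\delta p+k+1$ indices $i\le p$. Then $k+1$ of the corresponding points $i/p$ are mutually at least $\delta/(k+1)$ apart. Lagrange interpolation bounds every coefficient of $Q$ by $C(k,\delta)\eta$. This is impossible for a sufficiently small $\eta=\eta(k,\delta)>0$, which we now fix.

So at least $(1-2\delta)p-k-1$ indices satisfy both $i\ge\delta p$ and $|Q(i/p)|\ge\eta$. For these indices and large $p$, the vector $u_i$ has length one and lies within $4/(\eta\delta p)$ of $E$. The compression of $\sum_iu_iu_i^T$ to $E$ thus has trace at least $\{1-2\delta-o(1)\}p$, uniformly in $M$. Since $\delta$ is arbitrary, the $k+1$ largest eigenvalues of $\mathrm{Cor}(B_p)$ sum to $p-o(p)$. Both claims follow. ∎

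*Part (i).* View (4) as a vector $v_i$ in $L^2$, with $e_n=W_n$. Since $v_i\to e_0$, the average entry of $R_p$ tends to one. Hence $\lambda_1/p\to1$ and $\lambda_2/p\to0$, so the asymptotic dimension is 1.

For $k<d$, the part of $v_i$ beyond $e_k$ has squared norm at most $e\,i^{-2k-2}$. Lemma 3 and Theorem 3 then give the two limits, and these imply $K^*\ge d$. If $d<\infty$, representation (4) has rank at most $d$ and a diagonal residual, so $K^*=d$.

*Part (ii).* Interleave $K$ independent sequences of the form (4). Give the first the parameter $d'=d-K+1$ and the others the parameter 1. After a permutation, $R_p$ is block diagonal with $K$ blocks of size $p/K+O(1)$. So the asymptotic dimension is $K$, and the direct sum of the representations (4) shows that $K^*\le d$.

The blocks are positive definite. For a finite parameter this is due to the noise term, and for an infinite one to the Vandermonde determinant. A direct sum of $(t/p)$-balanced decompositions of the blocks is therefore $(t/p)$-balanced.

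Fix an integer $0\le k<d'$ and $t>K(k+1)$. Each block residual has $\kappa\le p/t$. By Lemma 3, for large $p$ the first block has rank at least $k+1$ and every other block has rank at least one. Theorem 2(i) gives $K^*\ge k+K$. As $k<d'$ was arbitrary, $K^*\ge d$. ∎

### S.7 Proof of Theorem 4

Write $Z_i=\langle v_i,g\rangle$, where $g$ is standard normal in $H=\mathrm{span}(v_1,\dots,v_p)$. Conditioning on linear functions of $Z$ is conditioning on an orthogonal projection of $g$. So a decomposition is observable exactly when $M$ in Lemma 2 is an orthogonal projection.

*Part (i).* If $\dim H\le k$, take $M=0$. Otherwise $\dim H>2j$. The proof of Theorem 3 gives an $M$ with $\mathrm{rank}(I-M)\le j$ and
$$\sum_iu_iu_i^T\preceq\frac p{j+1}I.$$
Split $H$ orthogonally as $H_1\oplus H_2\oplus H_3$, where $\dim H_1=\dim H_2=j$ and $H_1$ contains the range of $I-M$. Write $M^{1/2}v_i=(a_i,b_i,c_i)$.

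On $H_1$ let $C=(I-M/2)^{1/2}$, so that $I/2\preceq C^2\preceq I$. For an isometry $Q:H_2\to H_1$, define
$$G(a,b,c)=(a/\sqrt2+CQb,\ c),\qquad J=GM^{1/2}.$$
Then $GG^T\preceq\frac32I$ and $JJ^T=I$. Thus $J^TJ$ is an orthogonal projection whose kernel has dimension $j$. It defines an observable decomposition of rank $j$, with residual vectors $Jv_i$.

Call $i$ *bad* if $\langle a_i,CQb_i\rangle^2>|a_i|^2|b_i|^2/8$. For a uniformly random $Q$, the left side has mean at most $|a_i|^2|b_i|^2/j$. By Markov's inequality, some $Q$ has at most $8p/j$ bad indices. Every other index satisfies
$$|Jv_i|^2\ge\tfrac12(|a_i|^2+|b_i|^2)-\tfrac12|a_i||b_i|+|c_i|^2\ge\tfrac14|M^{1/2}v_i|^2.$$
In the sum of the outer products of the normalized vectors $Jv_i$, these indices contribute an operator of norm at most $4\cdot\frac32\cdot p/(j+1)$. Each bad index contributes at most one. Hence $\kappa(B)\le6p/(j+1)+8p/j\le14p/j$.

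*Part (ii).* Use the normalized versions of $v_i=\sum_{n=0}^ki^{-n}e_n/\sqrt{n!}\in\mathbb R^{k+1}$. Any $k+1$ of them are linearly independent. If the decomposition has rank $r\le j$, apply Lemma 3 with $j$ in place of $k$. If $j<r\le k$, the projection $M$ has rank $k+1-r\le j+1$ and annihilates at most $k$ of the $v_i$. Then $\kappa(B)\ge(p-k)/(j+1)$. ∎

### S.8 Proof of Proposition 4

Put $s_i=4^{-i}$ and $c_i=(1-s_i)^{1/2}$, so that $R_p=cc^T+\mathrm{diag}(s_1,\dots,s_p)$. The average entry of $R_p$ tends to one. This gives asymptotic dimension 1, the equality $K^*=1$, and the case $k=0$ of the inequality.

Let $1\le k<p$, $\lambda=\lambda_{k+1}(R_p)$ and $s=s_k$. By strict interlacing for a rank-one update, $s/4<\lambda<s$. An eigenvector is given by $u_i=c_i/(\lambda-s_i)$, and it satisfies $\sum_ic_iu_i=1$. Its entries are negative for $i\le k$ and positive for $i>k$. Thus
$$\sum_{i>k}c_iu_i=1+\sum_{i\le k}c_i|u_i|.\tag{11}$$

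We claim that $\lambda\ge s/2$. Otherwise $|u_i|\le2/s_i$ for $i\le k$, and (11) gives
$$\frac{c_{k+1}^2}{\lambda-s/4}\le1+\frac8{3s}\le\frac3s.$$
Since $c_{k+1}^2\ge3/4$, this implies $\lambda\ge s/2$, a contradiction.

Consequently $1/(2s)\le u_i\le4/s$ for $i>k$. By (11) and $c_i\ge1/2$, we get $|u|\le\sum_i|u_i|\le12p/s$. Writing $B=B_{k,p}$, we obtain
$$B_{ii}\ge\lambda u_i^2/|u|^2\ge s/(1152p^2),\qquad i>k.$$
Now let $i,j\ge k+2\log_2p$. Since $B\preceq R_p$,
$$2(B_{ii}B_{jj})^{1/2}\{1-\mathrm{Cor}(B)_{ij}\}\le B_{ii}+B_{jj}-2B_{ij}\le\mathrm{Var}(Z_i-Z_j)\le3sp^{-4}.$$
Hence $\mathrm{Cor}(B)_{ij}\ge1-1728p^{-2}$. There are at least $p-k-2\log_2p$ such indices, which proves the inequality uniformly in $k$. ∎
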